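\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\Pr{\mathbb{P}}
\def\P{\mathcal{P}}
\def\S{\mathcal{S}}
\def\F{\mathcal{F}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\dd{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{On the Best Constants in L\'evy and Hoffmann-J{\o}rgensen Inequalities for Invariant Random Walks on Positive Definite Matrices of Determinant One}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
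We study random walks with independent, orthogonally invariant steps, not necessarily identically distributed, on the $m\times m$ positive definite matrices of determinant one. Such steps need not be symmetric. We prove that the walks nevertheless satisfy L\'evy's maximal inequality, and an endpoint form of the Hoffmann-J{\o}rgensen inequality, with a constant at most $3e$. Walks of two steps show that L\'evy's constant is at least $1/\Pr(|T_{m-1}|>1)$, where $T_{m-1}$ has Student's distribution with $m-1$ degrees of freedom. This number exceeds the classical value $2$ for $m\ge3$ and tends to $3.1514\ldots$. For the Riemannian metric, we prove that it is the best constant when $m=2,4,8$ and when $m$ is sufficiently large; the other dimensions remain open. For the Thompson metric it is the best constant for all $m\ge 2$. In the Hermitian case the best constant is $(1-1/m)^{1-m}$ for both metrics and all $m\ge2$.
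\end{abstract}

\section{Introduction}
\label{sec_intro}

In this paper, we ask how far the maximal inequalities of Bagyan and Richards \cite{BR} can be sharpened when the steps of the walk have determinant one. Let $\P_m$ be the cone of real $m\times m$ positive definite matrices, and let $X_1,\ldots,X_n\in\P_m$ be independent and orthogonally invariant. Set $S_0=I_m$ and $S_j=S_{j-1}^{1/2}X_jS_{j-1}^{1/2}$. With $d$ denoting the Riemannian or the Thompson metric, define
\begin{equation}
\label{DUM}
D_j=d(I_m,S_j),\qquad U_n=\max_{1\le j\le n}D_j,\qquad M_n=\max_{1\le j\le n}d(I_m,X_j).
\end{equation}
For identically distributed steps, Bagyan and Richards derived from a theorem of Khare and Rajaratnam \cite{KR} a family of inequalities, a typical member of which is
\begin{equation}
\label{BR_ineq}
\Pr(U_n>t_0+3t)\le \Pr(M_n>t_0)+[\Pr(U_n>t)]^2 .
\end{equation}
The last term depends on the whole path. For Wishart steps it is estimated in \cite[Proposition 4.2]{BR} by replacing a maximum with a sum of $n$ terms.

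For sums of independent \emph{symmetric} vectors in a Banach space, more is true. L\'evy's inequality, $\Pr(U_n>t)\le2\Pr(D_n>t)$, reduces the path to its endpoint, and Hoffmann-J{\o}rgensen's inequality has a form in which $t_0+3t$ is lowered to $t_0+2t$; see \cite{HJ}, \cite[Propositions 2.3 and 6.7]{LT}, and the refinement by Klass and Nowicki \cite{KN}. Orthogonal invariance does not supply this symmetry when $m\ge3$, since $\log X_j$ and $-\log X_j$ may have different spectra. Khare \cite{Khare} has proved maximal inequalities on all Lie groups without any symmetry, but these enlarge the radius and retain the intermediate positions, as in $\Pr(U_n>3t)\le3\max_j\Pr(D_j>t)$ \cite[Proposition 4.5]{Khare}.

We show that, for steps of determinant one, there is a lower bound
\begin{equation}
\label{Levy}
\Pr(D_n>t)\ge L^{-1}\,\Pr(U_n>t),\qquad t\ge0,
\end{equation}
with $L\le3e$ in every dimension, and we study the least admissible $L$. Let $p_m=\Pr(|T_{m-1}|>1)$, where $T_{m-1}$ has Student's distribution with $m-1$ degrees of freedom. Walks with two differently distributed steps show that $L\ge1/p_m$. For the Riemannian metric we prove that $L=1/p_m$ is admissible if $m\in\{2,4,8\}$ or $m\ge m_0$, where $m_0$ is an absolute constant that we do not compute. We have not settled the remaining dimensions. For the Thompson metric, and for both metrics on Hermitian matrices, we find the best constant for every $m\ge2$.

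In Section \ref{sec_walks}, we collect the required properties of the two metrics and of invariant walks.

In Section \ref{sec_ineqs}, we state the main result, Theorem \ref{thm_main}, and reduce it to the problem of minimizing $\Pr(\tr(AkBk')\ge0)$ over traceless symmetric matrices $A$ and $B$, where $k$ is a Haar-distributed orthogonal matrix. We then derive an endpoint Hoffmann-J{\o}rgensen inequality for steps of determinant one, and show by an example that its threshold cannot in general be lowered.

In Section \ref{sec_extremal}, we treat the minimization problem. If one of the two matrices is a rank-one perturbation of a scalar matrix, the problem concerns Gaussian quadratic forms. For these, He, Luo, Nie, and Zhang \cite{HLNZ} proved a lower bound independent of the dimension, and we use a method of Sz\'ekely and Bakirov \cite{SB}. That case is only a tool here. The main work lies with two matrices of arbitrary rank, for which we use the normed division algebras, Gr\"unbaum's inequality for convex bodies, and a stability argument. The moment estimates needed for the last of these are derived from zonal polynomials in Appendix \ref{appendix}.

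\section{Invariant random walks on $\boldsymbol{\P_m}$}
\label{sec_walks}

Throughout, $m\ge2$, a prime denotes transposition, and $\S_m^0$ is the space of real symmetric $m\times m$ matrices of trace zero. For symmetric $A$ we write $\|A\|=(\tr A^2)^{1/2}$, and $\|A\|_{\rm sp}$ for the spectral norm. The Riemannian and Thompson metrics are
$$
d_R(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|,\qquad d_T(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_{\rm sp}.
$$
Both are preserved by the maps $X\mapsto gXg'$, $g\in GL(m,\R)$. The exponential metric increasing property \cite{Bhatia} states that, for symmetric $A$ and $B$,
\begin{equation}
\label{EMI}
\begin{aligned}
d_R(I_m,e^{A/2}e^Be^{A/2})&\ge\|A+B\|,\\
d_T(I_m,e^{A/2}e^Be^{A/2})&\ge\|A+B\|_{\rm sp}.
\end{aligned}
\end{equation}

We call a random matrix $X$ \emph{invariant} if $kXk'\eqdist X$ for every $k\in O(m)$. Put $X\circ Y=X^{1/2}YX^{1/2}$, so that $S_j=S_{j-1}\circ X_j$ and $d(S_{j-1},S_j)=d(I_m,X_j)$. Let $\F_i$ be the $\sigma$-field generated by $X_1,\ldots,X_i$. The next lemma is a version of the associativity and commutativity in distribution found in \cite[Lemmas 2.1 and 2.2]{BR}; see also \cite{ABO}.

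\begin{lemma}
\label{lem_markov}
Let $X_1,\ldots,X_n\in\P_m$ be independent and invariant. Fix $0\le i\le n$, and set $Y_i=I_m$ and $Y_j=Y_{j-1}\circ X_j$ for $i<j\le n$.

(i) The matrix $Y_n$ is invariant. Given $\F_i$, the sequences $(S_j)_{j\ge i}$ and $(S_i\circ Y_j)_{j\ge i}$ have the same distribution.

(ii) The distribution of $D_n$ is unchanged if the steps are taken in the order $X_{i+1},\ldots,X_n,X_1,\ldots,X_i$.
\end{lemma}

\begin{proof}
If $hh'=S$ then $h=S^{1/2}k$ for some $k\in O(m)$, and hence $hX_jh'\eqdist S\circ X_j$. Applying this to the factor $gS^{1/2}$ of $gSg'$ gives
$$
g(S\circ X_j)g'\eqdist(gSg')\circ X_j
$$
for fixed $g\in GL(m,\R)$ and $S\in\P_m$. Thus the transition kernels commute with the action of $GL(m,\R)$, and the chain started at $gg'$ is distributed as the image under $g$ of the chain started at $I_m$. The choices $g\in O(m)$ and $g=S_i^{1/2}$ prove (i).

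By (i), the endpoints of the two walks in (ii) are distributed as $S_i\circ Y_n$ and $Y_n\circ S_i$. These matrices have the same eigenvalues, which proves (ii).
\end{proof}

For $A,B\in\S_m^0$ and $k$ Haar-distributed on $O(m)$, define
$$
\Phi(A,B)=\Pr\big(\tr(AkBk')\ge0\big).
$$
This function is symmetric in $A$ and $B$. It is unchanged if either argument is conjugated orthogonally or multiplied by a positive number, or if both change sign.

Let $J_m=e_1e_1'-m^{-1}I_m$, and let $\xi_1,\xi_2,\ldots$ be independent standard normal variables. Since $ke_1$ is uniform on the sphere, a matrix $A\in\S_m^0$ with eigenvalues $a_1,\ldots,a_m$ satisfies
\begin{equation}
\label{rank_one}
\Phi(A,J_m)=\Pr\Big(\sum_{j=1}^ma_j\xi_j^2\ge0\Big).
\end{equation}
In particular,
\begin{equation}
\label{pm}
\Phi(J_m,J_m)=\Pr\Big(\xi_1^2\ge\frac{\xi_2^2+\cdots+\xi_m^2}{m-1}\Big)=p_m .
\end{equation}
The function $x\mapsto\Pr(\xi_1^2\ge x)$ is strictly convex on $(0,\infty)$, so $p_m<p_2=1/2$ for $m\ge3$. Also $p_m\to p_\infty=\Pr(|\xi_1|>1)$ as $m\to\infty$. Numerically, $1/p_4\approx2.558$, $1/p_8\approx2.852$, and $1/p_\infty\approx3.151$.

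\section{L\'evy and Hoffmann-J{\o}rgensen inequalities on $\boldsymbol{\P_m}$}
\label{sec_ineqs}

For $d\in\{d_R,d_T\}$, let $L_m(d)$ be the least $L$ such that \eqref{Levy} holds for every $n$ and all independent, invariant $X_1,\ldots,X_n\in\P_m$ of determinant one. Some condition on the determinants is necessary, as the scalar steps $X_1=2I_m$ and $X_2=\frac12I_m$ show.

\begin{theorem}
\label{thm_main}
There is an absolute constant $m_0$ such that the following statements hold for all $m\ge2$.

(i) $1/p_m\le L_m(d_R)\le3e$, and $L_m(d_R)\le2e$ if $m$ is even.

(ii) If $m\in\{2,4,8\}$ or $m\ge m_0$, then $L_m(d_R)=1/p_m$.

(iii) $L_m(d_T)=1/p_m$.

(iv) For independent, unitarily invariant, Hermitian positive definite steps of determinant one, the least constant in \eqref{Levy} is $(1-1/m)^{1-m}$ for both metrics.
\end{theorem}

We begin by expressing the best constants in terms of $\Phi$.

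\begin{proposition}
\label{prop_reduction}
For every $m\ge2$,
$$
\frac1{L_m(d_R)}=\inf_{A,B\in\S_m^0}\Phi(A,B),\qquad
\frac1{L_m(d_T)}=\inf_{B\in\S_m^0}\Phi(J_m,B).
$$
\end{proposition}

\begin{proof}
Denote the relevant infimum by $q$, and let $\tau$ be the first index $i$ with $D_i>t$. Condition on $\F_i$ on the event $\{\tau=i\}$, and put $A=\log S_i\in\S_m^0$. By Lemma \ref{lem_markov}(i), $S_n$ is conditionally distributed as $e^{A/2}e^{kBk'}e^{A/2}$, where $B=\log Y_n\in\S_m^0$ and $k$ is an independent Haar matrix. Condition also on $B$.

For $d_R$, inequality \eqref{EMI} shows that the squared distance of this matrix from $I_m$ is at least $\|A\|^2+2\tr(AkBk')$. For $d_T$, choose a unit vector $v$ and a sign $\sigma$ with $\sigma v'Av=\|A\|_{\rm sp}$. The distance is then at least $\|A\|_{\rm sp}+\sigma v'kBk'v$, and the last term is nonnegative with probability $\Phi(J_m,\sigma B)$. In both cases
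$$
\Pr(D_n>t,\ \tau=i)\ge q\,\Pr(\tau=i).
$$
Summing over $i\le n$ gives $\Pr(D_n>t)\ge q\,\Pr(U_n>t)$.

For the converse, fix $A,B\in\S_m^0$ with $A\ne0$, taking $A=J_m$ if $d=d_T$. With independent Haar matrices $k_1,k_2$ and small $\eps>0$, let
\begin{equation}
\label{two_steps}
X_1=k_1e^Ak_1',\qquad X_2=k_2e^{\eps B}k_2',\qquad t_\eps=d(I_m,e^A)-\eps^2 .
\end{equation}
Then $\Pr(U_2>t_\eps)=1$. The matrix $S_2$ is conjugate to $e^{A/2}e^{\eps kBk'}e^{A/2}$, where $k=k_1'k_2$. The derivative of $\tr(\log S)^2$ in the direction $\dot S$ is $2\tr\big((\log S)S^{-1}\dot S\big)$, so for $d_R$,
$$
D_2=\|A\|+\eps\,\|A\|^{-1}\tr(AkBk')+O(\eps^2).
$$
For $d_T$ and small $\eps$ we have $D_2=\log\lambda_{\max}(S_2)$. This follows from $1-1/m>1/m$ if $m\ge3$, and from $\det S_2=1$ if $m=2$. The largest eigenvalue of $e^{J_m}$ is simple, so first-order perturbation gives
$$
D_2=\|J_m\|_{\rm sp}+\eps\tr(J_mkBk')+O(\eps^2).
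$$
In either case, if $\tr(AkBk')<0$ then $D_2\le t_\eps$ for all small $\eps$. By Fatou's lemma,
\begin{equation}
\label{limsup}
\limsup_{\eps\downarrow0}\Pr(D_2>t_\eps)\le\Phi(A,B).
\end{equation}
Since $\Phi(0,B)=1$, it follows that $1/L_m(d)\le q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We combine Proposition \ref{prop_reduction} with the bounds on $\Phi$ proved in Section \ref{sec_extremal}. By \eqref{pm}, $L_m(d)\ge1/p_m$ for both metrics. The upper bounds in (i) follow from Proposition \ref{prop_universal}, the one in (ii) from Propositions \ref{prop_hurwitz} and \ref{prop_large}, and the one in (iii) from Lemma \ref{lem_monotone}.

Lemma \ref{lem_markov} and Proposition \ref{prop_reduction} hold, with the same proofs, for Hermitian matrices and the unitary group, transposes being replaced by adjoints. Hence (iv) follows from Proposition \ref{prop_hermitian}.
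\end{proof}

We next combine \eqref{Levy} with the classical stopping-time argument \cite{HJ,KN}. Because the steps may be rearranged, each stopping time costs only one factor $L_m(d)$.

\begin{theorem}
\label{thm_HJ}
Let $X_1,\ldots,X_n\in\P_m$ be independent, invariant, and of determinant one, and let $d\in\{d_R,d_T\}$. For $l\ge1$ and $t_0,\ldots,t_l\ge0$,
\begin{equation}
\label{HJ}
\Pr\Big(U_n>(l-1)t_0+\sum_{r=1}^lt_r\Big)\le\Pr(M_n>t_0)+[L_m(d)]^l\prod_{r=1}^l\Pr(D_n>t_r).
\end{equation}
No number smaller than $L_m(d)$ can take its place in \eqref{HJ} for all such walks and all $l,t_0,\ldots,t_l$.
\end{theorem}

\begin{proof}
Let $V_i=\max_{i\le j\le n}d(S_i,S_j)$. By Lemma \ref{lem_markov}(i), the conditional distribution of $V_i$ given $\F_i$ is that of $\max_jd(I_m,Y_j)$. The matrices $Y_j$ form an initial segment of the walk with steps $X_{i+1},\ldots,X_n,X_1,\ldots,X_i$. Applying \eqref{Levy} to that walk, and then Lemma \ref{lem_markov}(ii), we obtain
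\begin{equation}
\label{restart}
\Pr(V_i>t\mid\F_i)\le L_m(d)\,\Pr(D_n>t).
\end{equation}

Put $\tau_0=0$. Let $\tau_r$ be the least $j\in(\tau_{r-1},n]$ with $d(S_{\tau_{r-1}},S_j)>t_r$, or $\infty$ if there is none. Conditioning successively on the values of $\tau_{l-1},\ldots,\tau_0$ and using \eqref{restart}, we see that $\Pr(\tau_l<\infty)$ is at most the last term of \eqref{HJ}.

If $M_n\le t_0$, then $d(S_{\tau_{r-1}},S_{\tau_r})\le t_r+t_0$ whenever $\tau_r$ is finite. If moreover $\tau_l=\infty$, every $j\le n$ lies in $[\tau_{r-1},\tau_r)$ for some $r\le l$, and so $D_j\le(r-1)t_0+t_1+\cdots+t_r$. This proves \eqref{HJ}. The last assertion follows on taking $l=1$ and letting $t_0\to\infty$.
\end{proof}

We do not claim that $[L_m(d)]^l$ is optimal for each fixed $l\ge2$. The threshold in \eqref{HJ}, however, cannot be lowered even at the price of a larger constant, and even for identically distributed steps.

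\begin{example}
\label{ex_threshold}
Let $l\ge2$, $t_0>0$, and $t_r=n_rt_0$ with integers $n_r\ge0$. Put $n=l-1+\sum_rn_r$, so that the threshold in \eqref{HJ} is $nt_0$. Choose $A\in\S_m^0$ with $d(I_m,e^A)=t_0$. Independently for each $j$, let $X_j=I_m$ with probability $1-\delta$, and otherwise let $X_j=k_je^Ak_j'$ with $k_j$ Haar-distributed.

Then $M_n\le t_0$. The event $\{U_n>t_r\}$ requires at least $n_r+1$ steps different from $I_m$, so as $\delta\to0$,
$$
\prod_{r=1}^l\Pr(D_n>t_r)\le\prod_{r=1}^l\Pr(U_n>t_r)=O(\delta^{n+1}).
$$
If all the steps equal $e^A$ then $D_n=nt_0$. By continuity, for each $T<nt_0$ there is $c>0$, independent of $\delta$, with $\Pr(U_n>T)\ge c\delta^n$. Hence \eqref{HJ} fails with the threshold $T$, whatever constant multiplies the product.
\end{example}

\begin{remark}
For independent, identically distributed, invariant steps with arbitrary determinants, \eqref{restart} may be replaced by $\Pr(V_i>t\mid\F_i)\le\Pr(U_n>t)$. The same standard argument then yields \eqref{BR_ineq} with $t_0+2t$ in place of $t_0+3t$. By Example \ref{ex_threshold}, no further reduction is possible when $t$ is an integer multiple of $t_0>0$. The factorials that occur in other cases of \cite[Theorem 3.1]{BR} are not recovered by \eqref{HJ}.
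\end{remark}

The two steps in \eqref{two_steps} have different distributions. Mixing them shows that, for large $m$, the classical constant $2$ also fails for identically distributed steps.

\begin{example}
Take $A=B=J_m$ in \eqref{two_steps}, and let $\theta_\eps=\Pr(D_2>t_\eps)$ for that walk. Now consider two independent steps, each following the law of $X_1$ with probability $\delta$ and the law of $X_2$ otherwise. For small $\eps$, two short steps cannot reach distance $t_\eps$. By Lemma \ref{lem_markov}(ii), the new walk therefore satisfies
$$
\Pr(U_2>t_\eps)=\delta+\delta(1-\delta)\theta_\eps,\qquad \Pr(D_2>t_\eps)\le2\delta\theta_\eps+\delta^2 .
$$
Let $\delta\to0$ and then use \eqref{limsup}. Any constant valid in \eqref{Levy} for identically distributed steps must be at least $(1+p_m)/(2p_m)$, which tends to $2.075\ldots$.
\end{example}

\begin{remark}
For general invariant steps, such as the Wishart matrices of \cite{BR}, the matrices $\bar S_j=(\det S_j)^{-1/m}S_j$ form an invariant walk of determinant one. Since $d_R(I_m,S_j)^2=m^{-1}(\log\det S_j)^2+d_R(I_m,\bar S_j)^2$, we obtain for the Riemannian metric and $s,t\ge0$,
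$$
\Pr(U_n^2>s^2+t^2)\le\Pr\Big(\max_{j\le n}|\log\det S_j|>s\sqrt m\Big)+L_m(d_R)\,\Pr\big(d_R(I_m,\bar S_n)>t\big).
$$
The only maximum that remains is that of a real-valued random walk.
\end{remark}

\section{Lower bounds on the probability $\boldsymbol{\Phi(A,B)}$}
\label{sec_extremal}

\subsection{A bound for quadratic forms}

The proof below differentiates with respect to the coefficients of a Gaussian quadratic form and then invokes unimodality. This device is due to Sz\'ekely and Bakirov \cite{SB}, and Hallman \cite{Hallman} has applied it to the tails of indefinite forms.

\begin{lemma}
\label{lem_monotone}
Let $A=\diag(a_1,\ldots,a_m)\in\S_m^0$ be nonzero, with $a_1=\max_ja_j$. Then $\Phi(A+\theta J_m,J_m)$ is nonincreasing in $\theta\ge0$. Consequently $\Phi(C,J_m)\ge p_m$ for all $C\in\S_m^0$.
\end{lemma}

\begin{proof}
For $m=2$ the function is constant, so let $m\ge3$. For $a\in\R^m\setminus\{0\}$, put $Q=\sum_ja_j\xi_j^2$ and $F(a)=\Pr(Q\ge0)$. The function $F$ is continuous, and $A+\theta J_m$ is singular for only finitely many $\theta$. It therefore suffices to show that
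\begin{equation}
\label{derivative}
\partial_1F(a)\le\frac1m\sum_{j=1}^m\partial_jF(a)
\end{equation}
whenever $\sum_ja_j=0$, $a_1=\max_ja_j$, and no $a_j$ vanishes.

Near such a point, the characteristic function $\varphi(s)=\prod_j(1-2ia_js)^{-1/2}$ is uniformly $O(|s|^{-3/2})$. Thus $Q$ has a bounded continuous density $f$, and we may differentiate the inversion formula $F=\frac12+\frac1\pi\int_0^\infty s^{-1}\operatorname{Im}\varphi(s)\dd s$. This gives
$$
\partial_jF(a)=\frac1\pi\int_0^\infty\operatorname{Re}\frac{\varphi(s)}{1-2ia_js}\dd s=W(a_j),\qquad W(b):=\E f(-bR),
$$
where $R$ has the $\chi^2_2$ distribution. As $F$ is homogeneous of degree zero,
\begin{equation}
\label{euler}
\sum_ja_jW(a_j)=0 .
\end{equation}

We claim that every set $\{b\in\R:W(b)>w\}$ is an interval. The distribution of $Q$ is self-decomposable, being a convolution of gamma distributions and their reflections. By Yamazato's theorem \cite{Yamazato}, every self-decomposable distribution is unimodal. Replacing $Q$ by $-Q$ reflects $W$, so in proving the claim we may suppose that $f$ has a mode $-y_0\le0$. Then $f$ is nonincreasing on $[0,\infty)$, and $W$ is nondecreasing on $(-\infty,0]$. For $b>0$, put $h(y)=f(-y)$ and $\lambda=1/(2b)$. Integration by parts gives $W(b)=h(0)+\int_0^\infty e^{-\lambda y}\dd h(y)$, so $W'(b)$ has the sign of
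$$
\int_0^\infty ye^{\lambda(y_0-y)}\dd h(y).
$$
This integral is nondecreasing in $\lambda$, because $(y_0-y)\dd h(y)$ is a nonnegative measure. Hence, once $W'$ is negative, it remains negative as $b$ increases. Since $W$ is continuous at $0$, the claim follows.

Let $w=m^{-1}\sum_jW(a_j)$ and suppose, contrary to \eqref{derivative}, that $W(a_1)>w$. Let $a_*$ be the least $a_j$ with $W(a_j)>w$. By the claim, $W(a_j)>w$ when $a_j\ge a_*$, and $W(a_j)\le w$ otherwise. Moreover $W(a_j)<w$ for some $j$. Therefore
$$
\sum_j(a_j-a_*)\big(W(a_j)-w\big)>0 .
$$
But this sum vanishes, by \eqref{euler}, the condition $\sum_ja_j=0$, and the definition of $w$. This proves \eqref{derivative}. Letting $\theta\to\infty$ gives the last assertion for $C\neq0$, and the case $C=0$ is trivial.
\end{proof}

\subsection{Bounds for two matrices of arbitrary rank}

In the dimensions of the normed division algebras, $\tr(AkBk')$ is a mixture of traceless quadratic forms on the sphere.

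\begin{proposition}
\label{prop_hurwitz}
If $m\in\{2,4,8\}$, then $\Phi(A,B)\ge p_m$ for all $A,B\in\S_m^0$.
\end{proposition}

\begin{proof}
Identify $\R^m$ with the complex numbers, the quaternions, or the octonions. The product is bilinear and satisfies $|uv|=|u|\,|v|$. Hence the maps $\ell_u:v\mapsto uv$ and $\rho_v:u\mapsto uv$ are orthogonal when $|u|=1$ and $|v|=1$, respectively.

Let $k_1,k_2$ be Haar matrices and let $u$ be uniform on the unit sphere, all independent. Then $k=k_1\ell_uk_2$ is Haar-distributed. Condition on $k_1$ and $k_2$. Put $\tilde A=k_1'Ak_1$, and write $k_2Bk_2'=\sum_jb_jv_jv_j'$ with orthonormal $v_j$. Then
$$
\tr(AkBk')=\sum_jb_j(uv_j)'\tilde A(uv_j)=u'Cu,\qquad C=\sum_jb_j\,\rho_{v_j}'\tilde A\rho_{v_j}.
$$
The matrix $C$ belongs to $\S_m^0$ and does not depend on $u$. By Lemma \ref{lem_monotone}, the conditional probability that $u'Cu\ge0$ is at least $p_m$.
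\end{proof}

For Hermitian matrices we use two known results. The first is Gr\"unbaum's inequality \cite{Grunbaum}: a closed half-space containing the centroid of a convex body in $\R^N$ contains at least the fraction $(N/(N+1))^N$ of its volume. The second is in Baryshnikov \cite{Baryshnikov}: if an $r\times r$ Hermitian matrix $H$ has distinct eigenvalues and $V$ is a Haar unitary matrix, then the eigenvalues of the leading principal submatrices of $VHV^*$ of orders $1,\ldots,r-1$ are jointly uniform on the convex polytope defined by the interlacing inequalities. The resulting log-concavity is well known; cf.\ Okounkov \cite{Okounkov}.

\begin{proposition}
\label{prop_hermitian}
Let $r\ge2$, let $H_0$ and $H$ be traceless Hermitian $r\times r$ matrices, and let $V$ be Haar-distributed on $U(r)$. Then
$$
\Pr\big(\tr(H_0VHV^*)\ge0\big)\ge(1-1/r)^{r-1}>1/e .
$$
The first inequality is an equality for $H_0=H=J_r$.
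\end{proposition}

\begin{proof}
We may take $H_0$ diagonal and nonzero. The probability is upper semicontinuous in $H$, so we may also assume that $H$ has distinct eigenvalues.

Let $y$ be the diagonal of $VHV^*$. Since $y_1+\cdots+y_j$ is the trace of the $j$th leading submatrix, $y$ is an affine image of a uniform point of a convex polytope. Its support contains all permutations of the spectrum of $H$, and so affinely spans the hyperplane $\sum_jy_j=0$. By the Brunn--Minkowski inequality, $y$ has a log-concave density $f$ on this hyperplane.

The distribution of $y$ is invariant under permutations. Each level set $\{f>s\}$, $s>0$, is therefore bounded, convex, and permutation invariant up to a null set. If it has positive volume, its centroid must be the origin. Apply Gr\"unbaum's inequality with $N=r-1$ to each level set and the half-space $\sum_j(H_0)_{jj}y_j\ge0$, and integrate over $s$. This proves the bound.

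For $H_0=H=J_r$ the probability is $\Pr(|V_{11}|^2\ge1/r)=(1-1/r)^{r-1}$.
\end{proof}

Averaging over two or three rotations transfers this bound to the real case.

\begin{proposition}
\label{prop_universal}
For all $A,B\in\S_m^0$, we have $\Phi(A,B)\ge1/(2e)$ if $m$ is even and $\Phi(A,B)\ge1/(3e)$ if $m$ is odd.
\end{proposition}

\begin{proof}
If $m=2r$, identify $\R^m$ with $\C^r$, let $\omega\in O(m)$ be multiplication by $i$, and put $\nu=2$. If $m=2r+1$, identify $\R^m$ with $\C^r\oplus\R$, let $\omega$ act by $e^{2\pi i/3}$ on $\C^r$ and trivially on $\R$, and put $\nu=3$. In the odd case, first conjugate $B$ so that $B_{mm}=0$. This is possible because a traceless quadratic form vanishes somewhere on the sphere.

The matrix
$$
\bar B=\frac1\nu\sum_{j=0}^{\nu-1}\omega^jB\omega^{-j}
$$
is symmetric and traceless, and it commutes with $\omega$. It therefore acts on $\C^r$ as a traceless Hermitian matrix $H$, and in the odd case it vanishes on the summand $\R$.

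If $\tr(Ak\bar Bk')\ge0$, then $\tr\big(A(k\omega^j)B(k\omega^j)'\big)\ge0$ for some $j$. Each $k\omega^j$ is Haar-distributed, so $\Phi(A,\bar B)\le\nu\,\Phi(A,B)$.

It remains to show that $\Phi(A,\bar B)\ge1/e$. If $r=1$ then $\bar B=0$. Otherwise replace $k$ by $kV$, where $V$ is an independent Haar element of $U(r)\subset O(m)$, and condition on $k$. The trace becomes a real-linear functional of $VHV^*$, and so equals $\tr(H_0VHV^*)$ for a traceless Hermitian $H_0$. Proposition \ref{prop_hermitian} now applies.
\end{proof}

\subsection{The sharp bound in large dimensions}

We first prove that $(J_m,J_m)$ minimizes $\Phi$ in a neighborhood whose size does not depend on $m$. We then show that, for large $m$, every pair that does at least as well is equivalent to one in that neighborhood.

A nonzero $A\in\S_m^0$, diagonalized with its largest eigenvalue first, has the form
\begin{equation}
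\label{normal_form}
A=\gamma\big(J_m+\diag(0,A_1)\big),\qquad\gamma>0,\quad A_1\in\S_{m-1}^0 .
\end{equation}
Define $\eps(A)=\|A_1\|$. The two summands are orthogonal, so
\begin{equation}
\label{top_eigenvalue}
\frac{\lambda_{\max}(A)}{\|A\|}=\frac{1-1/m}{\big(1-1/m+\eps(A)^2\big)^{1/2}} .
\end{equation}

\begin{lemma}
\label{lem_local}
There are absolute constants $m_1$ and $\eps_0>0$ with the following property. If $m\ge m_1$ and nonzero $A,B\in\S_m^0$ satisfy $\eps:=(\eps(A)^2+\eps(B)^2)^{1/2}\le\eps_0$, then
$$
\Phi(A,B)\ge p_m+\eps^2/5 .
$$
\end{lemma}

\begin{proof}
Assume that $m\ge5$ and $\eps\le1$. All implied constants are absolute. We may take $A=J_m+\diag(0,A_1)$ and $B=J_m+\diag(0,B_1)$.

Write the first column of $k$ as $(c,sw')'$, where $s=(1-c^2)^{1/2}$ and $w$ is a unit vector in $\R^{m-1}$. With $\Pi=I_{m-1}-ww'$, we have the factorization
$$
k=\begin{pmatrix}c&-sw'\\ sw&\Pi+cww'\end{pmatrix}\begin{pmatrix}1&0\\0&k_1\end{pmatrix}.
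$$
By invariance of Haar measure, $c$, $w$, and $k_1$ are independent, $w$ is uniform, and $k_1$ is Haar-distributed on $O(m-1)$. Put $C=k_1B_1k_1'$ and
$$
\alpha=w'A_1w,\qquad\beta=w'Cw,\qquad\eta=w'A_1\Pi Cw,\qquad\zeta=\tr(\Pi A_1\Pi C).
$$
Multiplying out the blocks, we find that
\begin{align*}
\tr(AkBk')+\frac1m&=c^2+s^2(\alpha+\beta)+\tr\big(A_1(\Pi+cww')C(\Pi+cww')\big)\\
&=c^2(1-\alpha)(1-\beta)+2c\eta+\alpha+\beta+\zeta .
\end{align*}
Let $x=\sqrt m\,c$, and for $y\in\R^3$ define
$$
\Psi_m(y)=\Pr\big((1+y_1)x^2+2y_2x+y_3\ge1\big).
$$
Since $x$ is independent of $(w,k_1)$,
\begin{equation}
\label{Phi_Psi}
\Phi(A,B)=\E\Psi_m(ze_3+\Delta),
\end{equation}
where $z=m(\alpha+\beta)$ and $\Delta=(\alpha\beta-\alpha-\beta,\ \sqrt m\,\eta,\ m\zeta)$.

We next estimate $z$ and $\Delta$. We have $\E\alpha=0$ and $\E(C\mid w)=0$. Hence $\beta$, $\alpha\beta$, $\eta$, and $\zeta$ have mean zero, and so do $z$ and $\Delta$. The fourth moments of the uniform distribution on the sphere give $\E\alpha^2=2\|A_1\|^2/(m^2-1)$, and likewise for $\beta$. Therefore
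\begin{equation}
\label{z_variance}
\E z^2=\frac{2m^2}{m^2-1}\,\eps^2\ge2\eps^2 .
\end{equation}
Given $w$, each of $\beta,\eta,\zeta$ has the form $\tr(C_0k_1B_1k_1')$ with $C_0$ symmetric. Here $\|C_0\|=1$ for $\beta$, and $\|C_0\|\le\|A_1\|$ for $\eta$ and $\zeta$. Also $\alpha\eqdist\tr(e_1e_1'k_1A_1k_1')$. Lemma \ref{lem_moments}(i), in dimension $m-1$, and the bound $|\alpha|\le1$ now give
\begin{equation}
\label{L4}
(\E z^4)^{1/4}=O(\eps),\qquad(\E|\Delta|^4)^{1/4}=O(\eps/m+\eps^2).
\end{equation}

Finally we expand $\Psi_m$. The density $h_m$ of $x$ is proportional to $(1-x^2/m)^{(m-3)/2}$. Together with its first two derivatives, it converges uniformly on $[-2,2]$ to the standard normal density. For $y$ in a fixed closed ball about $0$, the equation $(1+y_1)x^2+2y_2x+y_3=1$ has smooth roots $x_\pm(y)$ near $\pm1$, and
$$
\Psi_m(y)=1-\int_{x_-(y)}^{x_+(y)}h_m(x)\dd x .
$$
On that ball, the derivatives of $\Psi_m$ of order at most three are thus bounded uniformly in $m$. Since $0\le\Psi_m\le1$, the Taylor formula
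$$
\Psi_m(y)=p_m+\nabla\Psi_m(0)\cdot y+\tfrac12y'\nabla^2\Psi_m(0)y+O(|y|^3)
$$
holds uniformly for all $y\in\R^3$. Moreover, as $m\to\infty$,
$$
\mu_m:=\partial_3^2\Psi_m(0)=\tfrac12\big(h_m(1)-h_m'(1)\big)\longrightarrow(2\pi e)^{-1/2}=0.2419\ldots .
$$
Substituting in \eqref{Phi_Psi} and using \eqref{L4}, we obtain
$$
\Phi(A,B)=p_m+\tfrac12\mu_m\E z^2+O(\eps^2/m+\eps^3).
$$
By \eqref{z_variance}, the assertion follows when $m_1$ is large enough and $\eps_0$ is small enough.
\end{proof}

\begin{proposition}
\label{prop_large}
There is an absolute constant $m_0$ such that $\Phi(A,B)\ge p_m$ for all $m\ge m_0$ and $A,B\in\S_m^0$. For these $m$, equality holds if and only if $A$ and $B$ are orthogonally conjugate to $aJ_m$ and $bJ_m$ with $ab>0$.
\end{proposition}

\begin{proof}
We first observe that, for $N\ge m_1$ and nonzero $C\in\S_N^0$,
\begin{equation}
\label{stability}
\Phi(C,J_N)\ge p_N+\tfrac15\min\{\eps(C),\eps_0\}^2 .
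\end{equation}
Indeed, if $C$ is written as in \eqref{normal_form}, then $\eps(C+\theta J_N)=\gamma\,\eps(C)/(\gamma+\theta)$ for $\theta\ge0$. Choose $\theta$ so that this equals $\min\{\eps(C),\eps_0\}$, and apply Lemmas \ref{lem_monotone} and \ref{lem_local}.

The pairs described in the proposition give equality, by \eqref{pm}. Suppose that for infinitely many $m$ there is a pair $(A_m,B_m)$, not of that kind, with $\Phi(A_m,B_m)\le p_m$. Both matrices are nonzero, and we normalize them so that $\|A_m\|=\|B_m\|=1$. All limits below are taken along these values of $m$.

Put $N=m^2$ and $C_m=B_m\otimes A_m$, so that $C_m\in\S_N^0$ and $\|C_m\|=1$. If $G$ is an $m\times m$ matrix of independent standard normal variables, then $\tr(A_mGB_mG')$ is the quadratic form in the entries of $G$ with matrix $C_m$. By \eqref{rank_one} and Lemma \ref{lem_moments}(ii),
$$
\Phi(C_m,J_N)=\Phi(A_m,B_m)+o(1)\le p_\infty+o(1).
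$$
Since $p_N\to p_\infty$, inequality \eqref{stability} forces $\eps(C_m)\to0$. By \eqref{top_eigenvalue}, $\lambda_{\max}(C_m)\to1$.

The largest eigenvalue of $C_m$ is the product either of the largest eigenvalues of $A_m$ and $B_m$ or of their smallest eigenvalues. After changing both signs if necessary, it is the former. Each factor lies in $(0,1]$, so both tend to $1$. By \eqref{top_eigenvalue} again, $\eps(A_m)\to0$ and $\eps(B_m)\to0$. For large $m$, Lemma \ref{lem_local} therefore gives
$$
p_m\ge\Phi(A_m,B_m)\ge p_m+\tfrac15\big(\eps(A_m)^2+\eps(B_m)^2\big).
$$
Hence $\eps(A_m)=\eps(B_m)=0$, which contradicts the choice of the pair.
\end{proof}

\begin{remark}
The proof uses a compactness argument and gives no numerical value for $m_0$. We expect that $\Phi(A,B)\ge p_m$ for every $m$. For $m=3,5,6,7$ and $9\le m<m_0$, however, we have not determined $L_m(d_R)$, and Theorem \ref{thm_main} provides only the bounds in part (i).
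\end{remark}

\appendix

\section{Moments of $\boldsymbol{\tr(AkBk')}$ and a Gaussian approximation}
\label{appendix}

Let $G$ be an $m\times m$ matrix of independent standard normal variables. We use the following standard facts; see \cite[Chapter VII]{Macdonald} or, in a different normalization, \cite[Section 7.2]{Muirhead}. For each partition $\kappa$ of $r$, the zonal polynomial $Z_\kappa(X)$ is a polynomial in $\tr X,\ldots,\tr X^r$ whose coefficients do not depend on $m$. There are constants $c_\kappa$, also independent of $m$, such that $(\tr X)^r=\sum_{\kappa\vdash r}c_\kappa Z_\kappa(X)$. For $m\ge r$ and symmetric $A,B$,
\begin{gather*}
Z_\kappa(I_m)=\prod_{(i,j)\in\kappa}(m-i+2j-1),\\
\E Z_\kappa(AkBk')=\frac{Z_\kappa(A)Z_\kappa(B)}{Z_\kappa(I_m)},\qquad
\E Z_\kappa(AGBG')=Z_\kappa(A)Z_\kappa(B).
\end{gather*}
The passage to Gaussian limits through such expansions is familiar from the work of Olshanski and Vershik \cite{OV} on the Hermitian case. We need the following uniform statement.

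\begin{lemma}
\label{lem_moments}
(i) There is an absolute constant $K$ such that, for $m\ge4$, symmetric $A$, and $B\in\S_m^0$,
$$
\big(\E[\tr(AkBk')]^4\big)^{1/4}\le K\|A\|\,\|B\|/m .
$$

(ii) As $m\to\infty$, uniformly over $A,B\in\S_m^0$ with $\|A\|=\|B\|=1$,
$$
\Phi(A,B)-\Pr\big(\tr(AGBG')\ge0\big)\to0 .
$$
\end{lemma}

\begin{proof}
In (i), replacing $A$ by its traceless part leaves $\tr(AkBk')$ unchanged and does not increase $\|A\|$. In both parts we may therefore assume that $A,B\in\S_m^0$ have norm one. Put $P=m\tr(AkBk')$ and $Q=\tr(AGBG')$. For $m\ge r$,
$$
\E P^r=\sum_{\kappa\vdash r}c_\kappa Z_\kappa(A)Z_\kappa(B)\frac{m^r}{Z_\kappa(I_m)},\qquad
\E Q^r=\sum_{\kappa\vdash r}c_\kappa Z_\kappa(A)Z_\kappa(B).
$$
We have $\tr A=0$ and $|\tr A^j|\le1$ for $j\ge2$, and likewise for $B$. Thus $Z_\kappa(A)$ and $Z_\kappa(B)$ are bounded in terms of $r$ alone. Since $m^r/Z_\kappa(I_m)=1+O_r(1/m)$, it follows that
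\begin{equation}
\label{moment_difference}
\E Q^r=O_r(1),\qquad\E P^r-\E Q^r=O_r(1/m).
\end{equation}
The case $r=4$ proves (i).

For (ii), diagonalize $A$ and $B$ to write $Q\eqdist\sum_j\gamma_j\xi_j^2$, where $\sum_j\gamma_j=0$ and $\sum_j\gamma_j^2=1$. The inequality $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, gives $\E e^{sQ}\le e^{2s^2}$ for $|s|\le1/4$. Also, for real $s$,
\begin{equation}
\label{cf_bound}
|\E e^{isQ}|=\prod_j(1+4\gamma_j^2s^2)^{-1/4}\le(1+4s^2)^{-1/4}.
\end{equation}

Take any sequence of pairs $(A,B)$ with $m\to\infty$. Along a subsequence, $Q$ converges in distribution to some $Q_\infty$. By the exponential bound, all moments converge, and $Q_\infty$ is determined by its moments. By \eqref{moment_difference}, $P$ converges in distribution to the same limit. The characteristic function of $Q_\infty$ satisfies \eqref{cf_bound}, so $Q_\infty$ has no atoms. Therefore $\Pr(P\ge0)$ and $\Pr(Q\ge0)$ have the same limit along the subsequence. As the original sequence was arbitrary, (ii) follows.
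\end{proof}

\end{document}
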